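# ARMA orders selected by BIC under time-varying autoregressive errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which stationary ARMA model the Bayesian information criterion selects for the detrended residuals of a fixed design regression whose errors follow an AR(1) recursion with time-varying coefficient $\phi(\cdot)$. If $\phi$ stays close to a nonzero value, the AR(1) model is retained until the standard deviation of $\phi$ reaches an explicit multiple of $(\ln T/T)^{1/4}$. The choice then climbs through the ARMA$(n,n-1)$ models, and we give the exact threshold of every step. For a fixed nonconstant $\phi$ without zeros, both selected orders equal $c(\ln T-\ln\ln T)+O_p(1)$. The constant $c$ is given by complete elliptic integrals and depends only on the minimum and maximum of $\phi$. The results hold for the exact Gaussian likelihood and require four moments but no mixing condition. We apply them to a specification check recently used for sea level data.

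## 1 Introduction

Order selection by the Bayesian information criterion (BIC) is a routine step in modelling regression errors. Hannan (1980) proved its consistency for stationary ARMA processes. When no candidate model is correct, precise results mainly concern autoregressive candidates (Shibata, 1980; Hannan and Kavalieris, 1986). Hannan (1987) discusses ARMA candidates, for which the underlying approximation problem is nonlinear. For locally stationary data, Dahlhaus (1996, 1997) showed that a stationary model of fixed order estimates the best approximation to the time-averaged spectrum.

Matsuoka and Torrent (2026) apply their uniform rates for kernel averages to the model

$$
Y_t=g(t/T)+V_t,\qquad V_t=\phi(t/T)V_{t-1}+e_t,\qquad t=1,\dots,T, \tag{1}
$$

where we suppress the array index $T$. They estimate $g$ by local linear smoothing and then estimate $\phi$ from the residuals. To check the specification, they tabulate BIC for stationary ARMA fits to these residuals. The minimum occurs at AR(1), which they take as support for (1) as long as the variation of $\phi$ is not excessive. How much variation is excessive, and what does BIC select beyond that point?

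To our knowledge this question has not been studied. It leads to the rational approximation of Markov functions, that is, Cauchy transforms of positive measures (Gonchar, 1978; Braess, 1987; Andersson, 1994; Baratchart, Stahl and Wielonsky, 2001; Beckermann et al., 2022). That literature supplies the geometric rate of approximation when numerator and denominator have about the same degree. BIC, however, compares all pairs of degrees, and it does so through a random criterion whose parameters are nearly unidentified at high orders.

This paper answers both parts of the question. We expand the whole BIC table uniformly in the orders, and we bound the approximation error for every pair of orders uniformly in the range of $\phi$. This gives exact selection thresholds when the variation is small, and the selected orders up to a bounded error in general.

Section 2 states the results, Section 3 applies them to the sea level example, and Section 4 concludes. Appendices A and B contain the proofs and the auxiliary lemmas.

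## 2 General results for the selected orders

Let $\hat g(t/T)=\sum_{s=1}^TW_{ts}Y_s$ be a linear smoother, and let $\hat V=(\hat V_1,\dots,\hat V_T)^\intercal$ with $\hat V_t=Y_t-\hat g(t/T)$. Fix $r\in(0,1)$. Denote by $\mathcal P_n$ the set of real polynomials $\prod_{i=1}^n(1-\xi_iz)$ with $\xi_i\in\mathbb C$ and $|\xi_i|\le r$, and put

$$
\mathcal R_{p,q}=\{A/B: A\in\mathcal P_p,\ B\in\mathcal P_q\}.
$$

For $R=A/B$, let $\Sigma_R$ be the covariance matrix of $T$ consecutive values of the stationary process $A(L)X_t=B(L)\epsilon_t$, where $L$ is the lag operator and $\epsilon_t$ is white noise of unit variance. Maximizing the Gaussian likelihood over the innovation variance gives, up to a term free of $(p,q)$,

$$
\mathrm{BIC}(p,q)=\min_{R\in\mathcal R_{p,q}}\Big\{T\ln\big(\hat V^\intercal\Sigma_R^{-1}\hat V/T\big)+\ln\det\Sigma_R\Big\}+(p+q)\ln T. \tag{2}
$$

Let $(\hat p,\hat q)$ be any minimizer of (2) over $0\le p,q\le P_T$. We work under the following assumptions, in which $\bar C$ and $\bar\phi$ do not depend on $T$.

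**A.1** [Innovations] For each $T$, the variables $V_0,e_1,\dots,e_T$ are independent, with mean zero and fourth moments at most $\bar C$, and $\mathrm E e_t^2=1$.

**A.2** [Trend and Smoother] The function $g$ is twice continuously differentiable on $[0,1]$. The weights are deterministic and satisfy

$$
\sum_sW_{ts}=1,\qquad \sum_sW_{ts}(s-t)=0,\qquad |W_{ts}|\le \frac{\bar C}{Th}I(|s-t|\le Th),
$$

for a bandwidth $h$ with $Th^2\ge1/\bar C$ and $Th^8\le\bar C$.

**A.3** [Autoregressive Coefficient] The function $\phi$ may depend on $T$. Its range is an interval $[a,b]\subseteq[-\bar\phi,\bar\phi]$ of length $\delta=b-a>0$, and $|\phi(u)-\phi(u')|\le\bar C\delta|u-u'|$ on $[0,1]$.

**A.4** [Candidate Models] $\bar\phi<r<1$, $P_T\ge1$ and $\ln P_T=o(\ln T)$.

Assumption A.1 requires neither a density nor identical distributions. The conditions on the weights in A.2 are the usual properties of the local linear estimator (Tsybakov, 2009, Lemma 1.3 and Proposition 1.12), and bandwidths of order $T^{-1/5}$ are allowed. Assumption A.3 covers a fixed nonconstant Lipschitz function as well as local departures $\phi_0+\delta_T\chi(u)$ from a constant. Assumption A.4 keeps the fitted roots away from the unit circle, as is customary in this theory. It allows both a fixed table and $P_T=(\ln T)^{\gamma}$ for any $\gamma>0$.

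Below, $c$ and $C$ denote positive constants that may change between occurrences and do not depend on $T$, $p$, $q$ or $\phi$. We abbreviate "with probability approaching one" to w.p.a.1.

### 2.1 A uniform expansion of the criterion

Up to a factor $2\pi$, the time-averaged spectral density of the errors is

$$
f(\omega)=\int_0^1\frac{du}{|1-\phi(u)e^{i\omega}|^2}=\sigma^2|\psi(e^{i\omega})|^2, \tag{3}
$$

where $\psi$ is the outer (Wold) factor with $\psi(0)=1$. Let $\|F\|^2=(2\pi)^{-1}\int_{-\pi}^{\pi}|F(e^{i\omega})|^2d\omega$ and define

$$
\Delta(p,q)=\min_{R\in\mathcal R_{p,q}}\|R\psi-1\|,\qquad D(p,q)=T\ln\{1+\Delta(p,q)^2\}. \tag{4}
$$

**Theorem 1.** *Assume A.1–A.4. For each $T$ there are random variables $\Lambda_T$ and $1\le Z_1\le Z_2\le\cdots$, with $\mathrm EZ_M\le CM$ for $M\le\sqrt T$, such that the following holds. For every $\varepsilon\in(0,1/2]$ there is a constant $C_\varepsilon$ for which, w.p.a.1,*

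$$
\big|\mathrm{BIC}(p,q)-\Lambda_T-D(p,q)-(p+q)\ln T\big|\le\varepsilon D(p,q)+C_\varepsilon Z_{p+q+1} \tag{5}
$$

*simultaneously for all $p,q\le P_T$.*

The random term in (5) is of order one per parameter, while the penalty is $\ln T$ per parameter. Selection is therefore governed by the deterministic numbers $\Delta(p,q)$.

### 2.2 Exact thresholds under small variation

Suppose that $a$ and $b$ both converge to some $\phi_0\ne0$. For $n\ge0$, define

$$
v_n=\min_P\int_0^1P(\phi(u))^2du,\qquad \lambda_n=\frac{T\,v_n^2}{(1-\phi_0^2)^{4n-1}\ln T}, \tag{6}
$$

where $P$ ranges over real monic polynomials of degree $n$. Thus $v_0=1$, and $v_1$ is the variance of $\phi$ over the sample period.

**Theorem 2.** *Assume A.1–A.4 and $a,b\to\phi_0\neq0$. Fix $n\ge1$ and let $P_T\ge n+1$. Suppose that $\lambda_{n-1}\to\infty$, $\lambda_n\to\lambda\in[0,\infty]$ and $\lambda_{n+1}\to0$. Then, w.p.a.1,*

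*(i) $(\hat p,\hat q)=(n,n-1)$ if $\lambda<\min\{2,\,1/(1-\phi_0^2)\}$;*

*(ii) $(\hat p,\hat q)\in\{(n,n),(n+1,n-1)\}$ if $1/(1-\phi_0^2)<\lambda<1/\phi_0^2$;*

*(iii) $(\hat p,\hat q)=(n+1,n)$ if $\lambda>\max\{2,\,1/\phi_0^2\}$.*

Since $v_{j+1}\le\delta^2v_j$, the conditions on $\lambda_{n-1}$ and $\lambda_{n+1}$ hold automatically when $0<\lambda<\infty$. Case (ii) is possible only if $\phi_0^2<1/2$. For more persistent errors, BIC adds an autoregressive and a moving average parameter together, at $\lambda=2$.

**Corollary 2.1.** *Assume A.1–A.4 and $a,b\to\phi_0\ne0$.*

*(a) Let $P_T\geq2$ and $Tv_1^2/\ln T\to\tau\in[0,\infty]$, and put*

$$
\tau^*=(1-\phi_0^2)^2\min\{1,\,2(1-\phi_0^2)\}.
$$

*The probability of selecting AR(1) tends to one if $\tau<\tau^*$ and to zero if $\tau>\tau^*$.*

*(b) Let $\delta\asymp T^{-\gamma}$ with $\gamma>0$, and put $n=\lceil1/(4\gamma)\rceil$. If $P_T\ge n+1$, then $(\hat p,\hat q)=(n,n-1)$ w.p.a.1.*

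The orders $(n,n-1)$ are those of a sum of $n$ independent AR(1) processes (Granger and Morris, 1976). In effect, BIC replaces the integral in (3) by an $n$-point quadrature rule. The exponent $1/4$ also arises in overfitted mixtures (Chen, 1995), for the same reason: the first-order effect of a small dispersion is absorbed by the location parameter.

### 2.3 Growth of the orders under arbitrary variation

Let $\mathbf K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$, and define

$$
k=\frac{b-a}{1-ab},\qquad k'=\sqrt{1-k^2},\qquad \rho=\exp\Big\{-\frac{\pi\mathbf K(k')}{2\mathbf K(k)}\Big\}, \tag{7}
$$

$$
N_T=\frac{\ln T-\ln\ln T}{4\ln(1/\rho)}=\frac{\mathbf K(k)}{2\pi\mathbf K(k')}(\ln T-\ln\ln T). \tag{8}
$$

**Theorem 3.** *Assume A.1–A.4 and $P_T/\ln T\to\infty$.*

*(i) $\hat p+\hat q=2N_T+O_p(1)$.*

*(ii) If $|\phi|\ge\underline\phi$ on $[0,1]$ for a constant $\underline\phi>0$, then $\hat p=N_T+O_p(1)$ and $\hat q=N_T+O_p(1)$.*

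*(iii) If $\phi$ does not depend on $T$, then $\hat p/N_T\to1$ and $\hat q/N_T\to1$ in probability, whether or not $\phi$ has zeros.*

For fixed nonconstant $\phi$, the selected moving average order diverges although (1) has no moving average part. Up to a bounded error, the size of the selected model depends only on the two extreme values of $\phi$. The time that $\phi$ spends near each value, the trend and the innovation laws affect only the remainder.

## 3 Application to a specification check for sea level data

In their Black Sea example, Matsuoka and Torrent (2026) report $T=383$, $P_T=4$ and an autoregressive coefficient near $0.75$. Since $0.75^2>1/2$, Theorem 2 puts the first transition at $\lambda_1=2$, directly from AR(1) to ARMA(2,1). At this sample size, $\lambda_1\approx769\,v_1^2$.

Table 1 evaluates (6)–(8) for a coefficient that drifts linearly across $[a,b]$. The entries are values of the asymptotic formulas and carry no finite-sample guarantee.

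**Table 1.** Linear drift around $\phi_0=0.75$.

| $[a,b]$ | $\lambda_1$ at $T=383$ | $\rho$ | $N_T/(\ln T-\ln\ln T)$ |
|---|---|---|---|
| $[0.70,0.80]$ | 0.0005 | 0.058 | 0.088 |
| $[0.60,0.90]$ | 0.043 | 0.186 | 0.149 |
| $[0.55,0.95]$ | 0.137 | 0.274 | 0.193 |

All three values of $\lambda_1$ are far below 2. For a drift from $0.6$ to $0.9$, $\lambda_1$ reaches 2 only at $T\approx31{,}000$. The reported selection of AR(1) is thus consistent with model (1), but it says little about whether $\phi$ is constant.

Conversely, in a long record the selection of a large ARMA model is not in itself evidence against (1). By Theorem 3, this is the eventual outcome for every fixed nonconstant coefficient.

## 4 Conclusion

Under model (1), BIC leaves AR(1) when the coefficient varies on the scale $(\ln T/T)^{1/4}$, and it leaves ARMA$(n,n-1)$ on the scale $(\ln T/T)^{1/(4n)}$. Each threshold has an explicit constant. For a fixed coefficient function, both orders grow logarithmically at a rate determined by its range.

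We have not treated candidate models with roots approaching the unit circle. Theorem 2 also leaves out the case $\phi_0=0$ and the behavior exactly at a threshold.

## Appendix A: Proofs

Write $\Pi=1/\psi$, and let $F_j$ denote the Taylor coefficients of a function $F$. To a pair $(p,q)$ we attach

$$
M=p+q+1,\qquad l=\min\{p,q+1\},\qquad d=|q+1-p|,
$$

so that $M=2l+d$. With $\kappa=\frac12\ln(1/r)$, put

$$
w_j=e^{-2\kappa j/M},\qquad \|F\|_M^2=\sum_{j\ge0}F_j^2/w_j .
$$

Thus $\|F\|_M^2$ is the mean square of $F$ on the circle $|z|=e^{\kappa/M}$. Set $\hat V_t=0$ for $t\le0$, and for $i,j\ge0$ define

$$
\hat\Gamma_{ij}=\frac1T\sum_{t=1}^T\hat V_{t-i}\hat V_{t-j},\qquad \Gamma_{ij}=\int_0^1\frac{\phi(u)^{|i-j|}}{1-\phi(u)^2}du,\qquad H_{ij}=\sqrt T(\hat\Gamma_{ij}-\Gamma_{ij}).
$$

The $\Gamma_{ij}$ are the Fourier coefficients of $f$, so $\sum_{i,j}F_iF_j\Gamma_{ij}=\sigma^2\|F\psi\|^2$. Both $f$ and its geometric mean $\sigma^2$ lie in $[1/4,(1-\bar\phi)^{-2}]$.

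**Proof of Theorem 1.** Let $\bar M=2P_T+1=T^{o(1)}$, and define

$$
Z_M=1+\sum_{i\ge0}w_i\Big(\sum_{j\ge0}H_{ij}\Pi_j\Big)^2+\sum_{t=1}^Tw_t\hat V_t^2 .
$$

This is nondecreasing in $M$. Lemma 2(i) and Cauchy's estimate give $|\Pi_j|\le2e^{-\kappa j}$. Hence Lemma 7 yields $\mathrm EZ_M\le C(M+M^3/T)\le CM$ for $M\le\sqrt T$.

Let $R=A/B\in\mathcal R_{p,q}$, $F=R-\Pi$ and $y=\|R\psi-1\|$. By Lemma 5(ii) and the Cauchy–Schwarz inequality,

$$
\|F\|_M\le Cy,\qquad \sum_j|F_j|\le C\sqrt M\,y. \tag{9}
$$

All bounds below are uniform in $R$ and in $p,q\le P_T$.

*Step 1: the conditional sum of squares.* Put $S_0(R)=T\sum_{i,j}R_iR_j\hat\Gamma_{ij}$. Since $R(0)\psi(0)=1$, we have $\|R\psi\|^2=1+y^2$. Therefore

$$
S_0(R)-S_0(\Pi)=T\sigma^2y^2+\sqrt T\Big(2\sum_{i,j}F_iH_{ij}\Pi_j+\sum_{i,j}F_iH_{ij}F_j\Big).
$$

The first sum is at most $\|F\|_M\sqrt{Z_M}$ in absolute value. The second is at most $\|F\|_M^2(\sum_{i,j}w_iw_jH_{ij}^2)^{1/2}$. The last factor is largest at $M=\bar M$, where it is $O_p(\bar M)$ by Lemma 7. Using (9),

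$$
|S_0(R)-S_0(\Pi)-T\sigma^2y^2|\le Cy\sqrt{TZ_M}+o_p(T)\,y^2. \tag{10}
$$

Lemma 7 also gives $S_0(\Pi)/T=\sigma^2+O_p(T^{-1/2})$.

*Step 2: the exact quadratic form.* Put $S(R)=\hat V^\intercal\Sigma_R^{-1}\hat V$. Let $\mathbf R$ be the lower triangular $T\times T$ matrix with entries $R_{t-s}$, and let $\hat e=\mathbf R\hat V$. Then $\det\mathbf R=1$ and $S_0(R)=|\hat e|^2$. For the ARMA process $X$ that defines $\Sigma_R$,

$$
(\mathbf RX)_t=\epsilon_t-\sum_{s\ge0}R_{t+s}X_{-s}.
$$

By causality, $\mathbf R\Sigma_R\mathbf R^\intercal=I+J$, where $J$ is the covariance matrix of the vector formed by the last sums. The range of $J$ lies in the span $\mathcal E$ of the vectors $(R_{t+s})_{t=1}^T$, $s\ge0$. Since $S(R)=\hat e^\intercal(I+J)^{-1}\hat e$,

$$
0\le S_0(R)-S(R)\le|\mathrm{proj}_{\mathcal E}\,\hat e|^2 .
$$

The space $\{P/B:\deg P\le M\}$ contains $R$ and is invariant under $G\mapsto(G-G(0))/z$. Hence each $\mathbf x\in\mathcal E$ consists of the first $T$ coefficients of some $G$ in this space. By Lemma 5(i), $\|G\|_M\le C\|G\|$. In particular,

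$$
\sum_{j\ge T}G_j^2\le Ce^{-2\kappa T/\bar M}\|G\|^2\le\|G\|^2/2
$$

for large $T$, so that $\|G\|_M\le C|\mathbf x|$. The Cauchy–Schwarz inequality now gives $|\mathrm{proj}_{\mathcal E}\,\hat e|^2\le C\sum_tw_t\hat e_t^2$.

Because $w_t=w_jw_{t-j}$, Young's convolution inequality bounds the last sum by $(\sum_j|R_j|)^2\sum_tw_t\hat V_t^2$. With (9) and $\bar MZ_{\bar M}=O_p(\bar M^2)$, we obtain

$$
0\le S_0(R)-S(R)\le C(1+My^2)Z_M\le CZ_M+o_p(T)\,y^2. \tag{11}
$$

*Step 3: the determinant.* We have $0\le\ln\det\Sigma_R=\ln\det(I+J)\le\operatorname{tr}J$. By (9),

$$
\operatorname{tr}J\le\max_{|z|=1}|R|^{-2}\sum_jjR_j^2\le C(1+My^2)\max_{|z|=1}|R|^{-2}.
$$

We claim that this is bounded at a minimizer $R^*$ in (4). By Lemma 2(i), $\psi$ and $\Pi$ are uniformly bounded on a disc of radius larger than $1/r$. Their Taylor polynomials of degree $j$ therefore have no zeros in $|z|\le1/r$ once $j\ge C$, and so belong to $\mathcal P_j$. On the unit circle their error is at most $Cr^j$. Together with $\Delta(p,q)\le\|\psi-1\|\le C$, this gives

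$$
\Delta(p,q)\le Cr^{\max\{p,q\}}.
$$

Hence $M\Delta(p,q)^2\le C$. Moreover, (9) shows that $|R^*|\ge c$ on the unit circle when $M$ exceeds a constant. For smaller $M$ the same bound follows from the restriction on the roots. Thus $\ln\det\Sigma_{R^*}\le C$.

*Step 4: conclusion.* By (10), (11) and the arithmetic-geometric mean inequality, w.p.a.1,

$$
\Big|\frac{S(R)}{S_0(\Pi)}-(1+y^2)\Big|\le\frac\varepsilon2y^2+C_\varepsilon\frac{Z_M}{T},
$$

and $C_\varepsilon Z_{\bar M}/T\le1/4$. Divide by $1+y^2$, and use $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$ and $y^2/(1+y^2)\le\ln(1+y^2)$. With $\Lambda_T=T\ln\{S_0(\Pi)/T\}$, we get

$$
\big|T\ln\{S(R)/T\}-\Lambda_T-T\ln(1+y^2)\big|\le\varepsilon T\ln(1+y^2)+2C_\varepsilon Z_M .
$$

The lower bound in (5) follows because $y\ge\Delta(p,q)$ and $\ln\det\Sigma_R\ge0$. The upper bound follows by taking $R=R^*$ and using Step 3 and $Z_M\geq1$. ∎

By monotonicity, $\max_{M\le\bar M}Z_M/M\le2\sum_{0\le j\le\lceil\log_2\bar M\rceil}2^{-j}Z_{2^j}$. The right side has expectation $O(\ln\bar M)$, so A.4 gives

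$$
\max_{M\le\bar M}Z_M/M=o_p(\ln T). \tag{12}
$$

**Proof of Theorem 2.** Define the score

$$
s(p,q)=\{\mathrm{BIC}(p,q)-\Lambda_T\}/\ln T-(2n-1).
$$

By (5) and (12), w.p.a.1 every model with $M\ge2n+3$ has score at least $5/2$.

Only finitely many models have $M\le2n+2$, and for these $Z_M=O_p(1)$. Since $\varepsilon$ is arbitrary in (5),

$$
s(p,q)=\{1+o_p(1)\}D(p,q)/\ln T+M-2n+o_p(1).
$$

If $l=0$, then $\Delta(p,q)$ is bounded away from zero by Lemma 3(i), because $\rho_0\to|\phi_0|$. If $1\le l<n$, then $\lambda_l\ge c\lambda_{n-1}\to\infty$, and Lemma 6 applies. In both cases the score tends to infinity in probability. For the remaining models, Lemma 6 gives:

| Model | Asymptotic score |
|---|---|
| $(n,n-1)$ | $\lambda$ |
| $(n,n)$ | $1+\lambda\phi_0^2$ |
| $(n+1,n-1)$ | at least $1+\lambda\phi_0^2$ |
| $(n,n+1)$, $(n+2,n-1)$ | at least $2+\lambda\phi_0^4$ |
| $(n+1,n)$ | $2$ |

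The conditions in (i), (ii) and (iii) say, respectively, that $\lambda$, $1+\lambda\phi_0^2$ or $2$ is strictly the smallest of these three numbers. In each case that number is also strictly below $2+\lambda\phi_0^4$. ∎

**Proof of Corollary 2.1.** (a) If $\tau<\infty$, apply the table above with $n=1$ and $\lambda=\tau/(1-\phi_0^2)^3$. If $\tau=\infty$, Lemma 6 gives $D(1,0)/\ln T\to\infty$ and $D(2,1)=o(D(1,0))$. Then (5) shows that $\mathrm{BIC}(2,1)<\mathrm{BIC}(1,0)$ w.p.a.1.

(b) For each fixed $j$, we have $v_j\asymp\delta^{2j}$ by (17) below and a rescaling of $[a,b]$. Hence $\lambda_j\asymp T^{1-4j\gamma}/\ln T$, and Theorem 2(i) applies with $\lambda=0$. ∎

**Proof of Theorem 3.** Let $n=\lceil N_T\rceil\ge1$. By (16) below, $n=O(\ln T)$, so $n\le P_T$ for large $T$. By (8),

$$
T\rho^{4n}\le\ln T\le T\rho^{4n-4}.
$$

Lemma 4 gives $D(n,n-1)\le C\ln T$. Let $\hat M$ and $\hat d$ correspond to $(\hat p,\hat q)$, and put $j=2n-\hat M$. Comparing $(\hat p,\hat q)$ with $(n,n-1)$ in (5), with $\varepsilon=1/2$, we find that w.p.a.1

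$$
\tfrac12D(\hat p,\hat q)\le(j+C)\ln T+C(Z_{\hat M}+Z_{2n}). \tag{13}
$$

Since $D\ge0$, (12) and (13) imply $\hat M\le C\ln T$ w.p.a.1. The monotonicity of $Z_M$ and its moment bound then give $Z_{\hat M}+Z_{2n}=O_p(\ln T)$. Also $D\ge cT\Delta^2$, because $\Delta\le C$. Consequently,

$$
0\le\frac{T\Delta(\hat p,\hat q)^2}{\ln T}\le Cj+O_p(1). \tag{14}
$$

In particular, $j$ is bounded below in probability. By Lemma 3(i), the middle term of (14) is at least

$$
cT\rho^{2\hat M+2}/\ln T\ge c\rho^{6-2j}.
$$

Since $\rho$ is bounded away from one, $j$ is also bounded above in probability. This proves (i).

Under the condition in (ii), Lemma 3(ii) improves the last bound to $c\rho^{6-2j-2c_1\hat d}$. This quantity is $O_p(1)$ by (14), so $\hat d=O_p(1)$. This proves (ii).

For (iii), it remains to consider a fixed $\phi$ with $0\in[a,b]$. Now $\rho$ is fixed, so (14) gives $\Delta(\hat p,\hat q)/\rho^{\hat M}=O_p(1)$, while $\hat M\to\infty$ in probability. Lemma 3(iii) then implies $\hat d/\hat M\to0$ in probability, and (i) completes the proof. ∎

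## Appendix B: Auxiliary Results

Lemma 1 collects classical facts. The duality in Lemma 3 adapts the use of squared Blaschke products in Andersson (1994) and Baratchart, Prokhorov and Saff (2001) to relative errors and unequal degrees. Lemma 4 is the construction of Gonchar (1978) and Braess (1987) in the uniform form needed here (see also Beckermann et al., 2022, Theorem 2.6). Lemma 5(i) is an inequality of Bernstein–Walsh type.

Let $\nu_0$ be the image of Lebesgue measure on $[0,1]$ under $\phi$. For a positive measure $m$, let $m'$ be the density of its absolutely continuous part. Let $v_n(m)$ be the minimum of $\int P^2dm$ over real monic polynomials of degree $n$, so that $v_n=v_n(\nu_0)$.

For $A=\prod_{i=1}^n(1-\xi_iz)\in\mathcal P_n$, put

$$
\tilde A(z)=z^nA(1/z),\qquad \beta_A=\tilde A/A.
$$

The function $\beta_A$ is a Blaschke product and has modulus one on the unit circle. The identity

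$$
\Big|\frac{z-\bar\xi}{1-\xi z}\Big|^2=1+\frac{(|z|^2-1)(1-|\xi|^2)}{|1-\xi z|^2}
$$

and the inequality $re^\kappa<1$ show that

$$
|\beta_A(z)|\le C\qquad\text{if } n\le2M\text{ and }|z|\le e^{\kappa/M}. \tag{15}
$$

**Lemma 1.** *Let $\eta$ be the probability measure on $[a,b]$ with density proportional to $\{(x-a)(b-x)(1-ax)(1-bx)\}^{-1/2}$, and let $\rho$ be given by (7).*

*(i) For $|\xi|<1$,*

$$
U(\xi):=\int\ln\Big|\frac{x-\xi}{1-\xi x}\Big|\,d\eta(x)\ge\ln\rho,
$$

*with equality for $\xi\in[a,b]$.*

*(ii) For each $n\ge1$ there are $\xi_1,\dots,\xi_n\in[a,b]$ such that $\prod_i|(x-\xi_i)/(1-\xi_ix)|\le2\rho^n$ on $[a,b]$.*

Part (i) describes the Green equilibrium measure of $[a,b]$ in the unit disc (Saff and Totik, 1997, Section II.5). The number $\ln(1/\rho)$ is the modulus of the disc slit along $[0,k]$ (Lehto and Virtanen, 1973, Section II.2), and a disc automorphism maps $[a,b]$ onto $[0,k]$. Part (ii) is Zolotarev's bound (Ng and Tsang, 2015; Beckermann and Townsend, 2019, Corollary 3.2).

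Put $\rho_0=e^{U(0)}\in[\rho,1)$. Taking $\xi=a$ in (i) gives $\rho\le k$, whence

$$
\rho\le C\delta,\qquad\rho\le2\bar\phi/(1+\bar\phi^2)<1. \tag{16}
$$

Every Borel set $E\subseteq[a,b]$ equals $\phi(\phi^{-1}E)$. By A.3, its Lebesgue measure therefore satisfies

$$
|E|\le\bar C\delta\,\nu_0(E). \tag{17}
$$

**Lemma 2.** *Under A.3, the following hold.*

*(i) There is a probability measure $\nu$ on $[a,b]$, with $e^{-C\delta}\le d\nu/d\nu_0\le e^{C\delta}$, such that*

$$
\psi(z)=\int\frac{d\nu(x)}{1-xz}.
$$

*In particular, $1/2\le\operatorname{Re}\psi(z)\le|\psi(z)|\le(1-\bar\phi|z|)^{-1}$ for $|z|<1/\bar\phi$.*

*(ii) There is a positive measure $\mu$ on $[a,b]$, of mass at most one, such that*

$$
\Pi(z)=1+\Pi_1z-z^2\int\frac{d\mu(x)}{1-xz},\qquad v_{n-1}(\mu)=v_n(\nu)\quad(n\ge1).
$$

*(iii) For every bounded measurable $\Phi\ge0$,*

$$
\int\Phi\,d\nu\ge c\exp\int\ln\Phi\,d\eta,\qquad\int\Phi\,d\mu\ge c\rho^2\exp\int\ln\Phi\,d\eta .
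$$

*Proof.* (i) The function $f$ is even and lies between positive constants. Hence $\psi$ and $\Pi$ are bounded analytic functions on the disc with real coefficients, and they are positive on $(-1,1)$. On the circle, $\sigma^2\psi=f\bar\Pi$. Since $(1-x^2)|1-xe^{i\omega}|^{-2}$ is the Poisson kernel, for $j\ge0$ we have

$$
\sigma^2\psi_j=\frac1{2\pi}\int_{-\pi}^{\pi} f(\omega)\,\overline{e^{ij\omega}\Pi(e^{i\omega})}\,d\omega=\int\frac{x^j\Pi(x)}{1-x^2}\,d\nu_0(x).
$$

Take $d\nu/d\nu_0=\Pi(x)/\{\sigma^2(1-x^2)\}$. The mass of $\nu$ is $\psi_0=1$. The bounds on $\psi$ follow from $\operatorname{Re}(1-\zeta)^{-1}\ge1/2$ for $|\zeta|<1$. They imply that $\ln(d\nu/d\nu_0)$ has a bounded derivative on $[a,b]$. Since both measures have mass one, the bounds on the density follow.

(ii) By (17), $\nu$ has infinite support. Let $\alpha_1,\alpha_2,\dots$ be the off-diagonal entries of its Jacobi matrix, so that $v_n(\nu)=\alpha_1^2\cdots\alpha_n^2$. Let $\mu$ be $\alpha_1^2$ times the spectral measure of the matrix obtained by deleting the first row and column. That matrix is a compression of the original one, so $\mu$ is supported in $[a,b]$. Its mass is $\alpha_1^2=v_1(\nu)\le1$, and $v_{n-1}(\mu)=\alpha_1^2\cdots\alpha_n^2$.

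With $\mathcal G(\zeta)=\int(\zeta-x)^{-1}d\nu(x)$, the coefficient stripping formula (Simon, 2011, Section 3.2) reads

$$
\frac1{\mathcal G(\zeta)}=\zeta-\int x\,d\nu-\int\frac{d\mu(x)}{\zeta-x}. \tag{18}
$$

Since $\Pi(z)=z/\mathcal G(1/z)$, the representation follows.

(iii) For $m\in\{\nu,\mu\}$, Jensen's inequality gives

$$
\int\Phi\,dm\ge\int\Phi\frac{m'}{\eta'}\,d\eta\ge\exp\Big\{\int\ln\Phi\,d\eta+\int\ln\frac{m'}{\eta'}\,d\eta\Big\}.
$$

The measure $\eta$ is within constant factors of the arcsine law on $[a,b]$. Hence $\int\ln(\delta\eta')\,d\eta\le C$ and $\eta(E)\le C(|E|/\delta)^{1/2}$. By (17), $\nu'\ge c/\delta$, so $\int\ln(\nu'/\eta')\,d\eta\ge-C$.

Taking imaginary parts of the boundary values in (18) gives $\mu'=\nu'/|\mathcal G(x+i0)|^2$ almost everywhere. The weak type inequality for the Cauchy transform of a probability measure (Loomis, 1946) states that

$$
|\{x:|\mathcal G(x+i0)|>s\}|\le C/s,\qquad s>0.
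$$

Thus $\eta(\delta|\mathcal G|>s)\le Cs^{-1/2}$, and so $\int\ln(\delta|\mathcal G|)\,d\eta\le C$. It follows that $\int\ln(\mu'/\eta')\,d\eta\ge2\ln\delta-C$, and (16) completes the proof. ∎

**Lemma 3.** *Under A.3, the following hold.*

*(i) For all $p,q\ge0$, $\Delta(p,q)\ge c\rho^{2l}\rho_0^{d+1}\ge c\rho^{M+1}$.*

*(ii) If $|\phi|\ge\underline\phi>0$, then $\Delta(p,q)\ge c\rho^{M+1-c_1d}$, where $c_1>0$ depends only on $\underline\phi$ and $\bar\phi$.*

*(iii) If $\phi$ is fixed and $0\in[a,b]$, then for each $\varepsilon>0$, $\Delta(p,q)/\rho^M\to\infty$ as $M\to\infty$ with $d\ge\varepsilon M$.*

*Proof.* Let $R=A/B\in\mathcal R_{p,q}$ and $y=\|R\psi-1\|$. Let $G$ be bounded and analytic on the disc, with real coefficients. The inner product associated with $\|\cdot\|$ satisfies $\langle(1-xz)^{-1},G\rangle=G(x)$.

Suppose that $p\le q+1$. On the circle,

$$
(B/A)\,\overline{z^d\beta_A}=B/(z^d\tilde A).
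$$

This function contains only negative powers of $z$, since $\deg B<p+d$. Hence $1/R$ is orthogonal to $z^d\beta_AG$, and Lemma 2(i) gives

$$
\int x^d\beta_AG\,d\nu=\big\langle(R\psi-1)/R,\ z^d\beta_AG\big\rangle. \tag{19}
$$

If $p>q+1$, then $R$ is orthogonal to $z^{d+2}\beta_BG$ for the same reason. Lemma 2(ii) then gives

$$
\int x^d\beta_BG\,d\mu=\big\langle(R\psi-1)/\psi,\ z^{d+2}\beta_BG\big\rangle. \tag{20}
$$

Let $d'$ be the even member of $\{d,d+1\}$. Taking $G=z^{d'-d}\beta_AR$ in (19) yields $\int x^{d'}\beta_A^2R\,d\nu\le y$. If $y\le\frac12(1-\bar\phi^2)^{1/2}$, then $|R\psi-1|\le1/2$ on $[a,b]$, so $R\ge c$ there. This proves the first inequality below, which is trivial for larger $y$ because its integral is at most one. The second follows from (20) with $G=z^{d'-d}\beta_B$:

$$
y\ge c\int x^{d'}\beta_A^2\,d\nu\quad(p\le q+1),\qquad y\ge\frac12\int x^{d'}\beta_B^2\,d\mu\quad(p>q+1). \tag{21}
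$$

The Blaschke product has degree $l$ in the first case and $l-1$ in the second. Lemmas 2(iii) and 1(i) now give (i).

For (ii), we may assume $a>0$ by symmetry. For $x\in[a,b]$,

$$
\frac{x-a}{x(1-ax)}=1-\frac{a(1-x^2)}{x(1-ax)}\le1-\underline\phi(1-\bar\phi^2).
$$

Therefore $\ln(\rho_0/\rho)=U(0)-U(a)\ge\underline\phi(1-\bar\phi^2)$. Also $\rho_0\ge\underline\phi$, so $\ln(\rho_0/\rho)\ge\frac12\ln(1/\rho)$ when $\rho\le\underline\phi^2$. Together these bounds give $\rho_0/\rho\ge\rho^{-c_1}$, and (ii) follows from (i).

For (iii), let $\Phi$ be the relevant integrand in (21). It is a Blaschke product of degree $N\le M+1$. Put $X=\ln\Phi-N\ln\rho$, so that $\int X\,d\eta\ge0$ by Lemma 1(i).

If $d\ge\varepsilon M$, there is $x_0>0$, depending only on $\varepsilon$ and $\rho$, such that $X\le-M$ on $[-x_0,x_0]$. Hence $\int X^+d\eta\ge M\eta_0$, where $\eta_0=\eta([-x_0,x_0])>0$. Apply Lemma 2(iii) to $e^{X^+}$ and use $e^X\ge e^{X^+}-1$. For $m\in\{\nu,\mu\}$, this gives

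$$
\int\Phi\,dm\ge\rho^N\big(c\rho^2e^{M\eta_0}-1\big),
$$

and (iii) follows from (21). ∎

**Lemma 4.** *Under A.3 and A.4, for each $n\ge1$ there is $R^{(n)}\in\mathcal R_{n,n-1}$ such that $|R^{(n)}-\Pi|\le C\rho^{2n}$ on $|z|\le e^{\kappa/n}$. In particular, $\Delta(n,n-1)\le C\rho^{2n}$.*

*Proof.* Let $Q=\prod_i(1-\xi_iz)$, with $\xi_i$ from Lemma 1(ii), and put $\beta=\beta_Q$. Let $\nu_n$ be the positive $n$-point measure on $[a,b]$ for which $Q^{-2}\nu_n$ is the Gauss quadrature rule of $Q^{-2}\nu$. This rule is exact in degree $2n-1$. It does not overestimate the integral of $Q^2$, whose coefficient of $x^{2n}$ is nonnegative. Hence $\nu_n$ has mass at most one.

For $0<|z|\le e^{\kappa/n}$, the polynomial $Q(x)^2-\beta(z)^2\tilde Q(x)^2$ vanishes at $x=1/z$. Consequently,

$$
\frac{1-\beta(z)^2\beta(x)^2}{1-xz}
$$

is $Q(x)^{-2}$ times a polynomial in $x$ of degree at most $2n-1$. It therefore has the same integral under $\nu$ and $\nu_n$. Writing $\psi^{(n)}(z)=\int(1-xz)^{-1}d\nu_n$, we obtain

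$$
\psi(z)-\psi^{(n)}(z)=\beta(z)^2\int\frac{\beta(x)^2}{1-xz}\,d(\nu-\nu_n)(x).
$$

By (15) and Lemma 1(ii), this is $O(\rho^{2n})$. Letting $z\to0$ shows that $\nu_n$ has mass $1-O(\rho^{2n})$, so the bound persists when $\nu_n$ is normalized to have mass one.

After this normalization, put $R^{(n)}=1/\psi^{(n)}$. Both $\psi$ and $\psi^{(n)}$ have real part at least $1/2$, which gives the stated bound. Finally, the $n-1$ zeros of $\int(\zeta-x)^{-1}d\nu_n(x)$ interlace the atoms of $\nu_n$ and so lie in $[a,b]$. Thus $R^{(n)}\in\mathcal R_{n,n-1}$. ∎

**Lemma 5.** *Assume A.3 and A.4.*

*(i) If $G=P/B$, with $B\in\mathcal P_{2M}$ and $P$ real of degree at most $2M$, then $\|G\|_M\le C\|G\|$.*

*(ii) If $R\in\mathcal R_{p,q}$ and $M=p+q+1$, then $\|R-\Pi\|_M\le C\|R\psi-1\|$.*

*Proof.* (i) The function $G/\beta_B=P/\tilde B$ is analytic for $|z|>r$, including at infinity. Its mean square on $|z|=e^{\kappa/M}$ is therefore at most its mean square on the unit circle, which equals $\|G\|^2$. Now apply (15).

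(ii) Part (i) applies to $R-R^{(M)}$. Hence, by Lemma 4,

$$
\|R-\Pi\|_M\le C\|R-R^{(M)}\|+C\rho^{2M}\le C\|R-\Pi\|+C\rho^{2M}.
$$

We have $\|R-\Pi\|\le2\|R\psi-1\|$ by Lemma 2(i), and $\rho^{2M}\le\rho^{M+1}\le C\|R\psi-1\|$ by Lemma 3(i). ∎

**Lemma 6.** *Assume A.3, A.4 and $a,b\to\phi_0\ne0$. For fixed $p\ge1$ and $q\ge0$,*

$$
\Delta(p,q)^2\ge\{1+o(1)\}\frac{\phi_0^{2d}\,v_l^2}{(1-\phi_0^2)^{4l-1}},
$$

*with asymptotic equality when $p\le q+1$.*

*Proof.* Put $\theta=1-\phi_0^2$. By Lemma 2, $v_l(\nu)=v_{l-1}(\mu)\sim v_l$, and $\psi\to(1-\phi_0z)^{-1}$ uniformly on $|z|\le1/r$.

*Lower bound.* Let $R=A/B$ attain the minimum in (4). Since $1-\phi_0z\in\mathcal R_{p,q}$, we have $\Delta(p,q)\to0$. By Lemma 5(ii), $R\to1-\phi_0z$ uniformly on the circle. Thus $\|1/R\|$ and $\|\psi\|$ both tend to $\theta^{-1/2}$.

Take $G=\beta_A$ in (19) and $G=\beta_B\psi^2$ in (20). Uniformly on $[a,b]$, $x^d\to\phi_0^d$ and $\psi(x)\to1/\theta$. The Cauchy–Schwarz inequality therefore gives

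$$
\Delta(p,q)\ge\{1+o(1)\}|\phi_0|^d\theta^{1/2}\times
\begin{cases}\int\beta_A^2\,d\nu,&p\le q+1,\\[2pt] \theta^{-2}\int\beta_B^2\,d\mu,&p>q+1.\end{cases}
$$

Consider a factor $|x-\xi|/|1-\xi x|$ of $|\beta_A|$ or $|\beta_B|$ on $[a,b]$. If $|\xi-a|>(1+2/\theta)\delta$, this factor is at least $\delta/\theta\ge|x-a|/\theta$. Otherwise it equals $\{1+o(1)\}|x-\xi|/\theta$. Replacing the distant roots by $a$ leaves a real monic polynomial. In the respective cases we obtain

$$
\int\beta_A^2\,d\nu\ge\{1+o(1)\}\theta^{-2l}v_l(\nu),\qquad\int\beta_B^2\,d\mu\ge\{1+o(1)\}\theta^{2-2l}v_{l-1}(\mu).
$$

This proves the lower bound.

*Upper bound.* Let $p=l$ and $q=l+d-1$, and take $T$ so large that $0\notin[a,b]$. The measure

$$
d\tilde\nu=x^d(1-\phi_0x)^{1-2l}\,d\nu
$$

has constant sign. Let $\tilde A$ be its monic orthogonal polynomial of degree $l$. The zeros of $\tilde A$ lie in $[a,b]$, so $A(z)=z^l\tilde A(1/z)$ belongs to $\mathcal P_l$. With $\Omega(z)=z^{d+1}(z-\phi_0)^{2l-1}$, define

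$$
B(z)=\int\frac{A(z)-\Omega(z)A(1/x)/\Omega(1/x)}{1-xz}\,d\nu(x)=A(z)\psi(z)-\Omega(z)\int\frac{x^l\tilde A(x)}{1-xz}\,d\tilde\nu(x).
$$

The first expression shows that $B$ is a real polynomial with $B(0)=1$. As $z\to\infty$, we have $A\psi=O(z^{l-1})$, and the last integral is $O(z^{-l-1})$ by orthogonality. Hence $\deg B\le q$.

For $z\ne0$, the quotient $\{x^lA(z)-\tilde A(x)\}/(1-xz)$ is a polynomial in $x$ of degree below $l$. Orthogonality therefore gives

$$
A(z)\psi(z)-B(z)=\frac{\Omega(z)}{A(z)}\int\frac{\tilde A(x)^2}{1-xz}\,d\tilde\nu(x). \tag{22}
$$

Now

$$
\int\tilde A^2\,d|\tilde\nu|=v_l(|\tilde\nu|)\sim|\phi_0|^d\theta^{1-2l}v_l\to0,
$$

and $A\to(1-\phi_0z)^l$. By (22), $B\to(1-\phi_0z)^{l-1}$ uniformly on $|z|\le1/r$. So $B$ eventually has no zeros in that disc, and $B\in\mathcal P_q$.

On the unit circle, $|z-\phi_0|=|1-\phi_0z|$. Dividing (22) by $B$ gives, uniformly on the circle,

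$$
|A\psi/B-1|=\{1+o(1)\}\frac{|\phi_0|^d\theta^{1-2l}v_l}{|1-\phi_0z|}.
$$

Since $\|(1-\phi_0z)^{-1}\|^2=1/\theta$, this matches the lower bound. ∎

**Lemma 7.** *Under A.1–A.3, $\mathrm E\hat V_t^2\le C$ for all $t$, and $\mathrm EH_{ij}^2\le C\{1+(i+j)^2/T\}$ for all $i,j\ge0$.*

*Proof.* Write $V=(V_1,\dots,V_T)^\intercal=\Xi\mathbf e$, where $\mathbf e=(V_0,e_1,\dots,e_T)^\intercal$ and $|\Xi_{ts}|\le\bar\phi^{t-s}I(s\le t)$. Both $\Xi$ and $W=(W_{ts})$ have bounded absolute row and column sums, and hence bounded operator norms. We have

$$
\hat V=\mathbf m+(I-W)\Xi\mathbf e,
$$

where $\mathbf m$ is deterministic, with entries $O(h^2)$ by A.2 and Taylor's formula. This gives $\mathrm E\hat V_t^2\le C$.

Next, $T\hat\Gamma_{ij}=\hat V^\intercal\mathbf N\hat V$ for a zero-one matrix $\mathbf N$ with at most one nonzero entry in each row and column. Under A.1, for any matrix $\mathbf Q$ and vector $\mathbf x$,

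$$
\operatorname{Var}(\mathbf e^\intercal\mathbf Q\mathbf e+\mathbf x^\intercal\mathbf e)\le C\{\operatorname{tr}(\mathbf Q^\intercal\mathbf Q)+|\mathbf x|^2\}.
$$

The bounds on the operator norms therefore yield $\operatorname{Var}(T\hat\Gamma_{ij})\le CT$.

It remains to bound the mean. Let $\Sigma=\operatorname{Var}(V)$, so that $|\Sigma_{ts}|\le C\bar\phi^{|t-s|}$. The entries of $W\Sigma$ and $W\Sigma W^\intercal$ are $O(1/(Th))$. Hence

$$
\mathrm E\hat V_t\hat V_s=\Sigma_{ts}+O\{h^4+(Th)^{-1}\}=\Sigma_{ts}+O(T^{-1/2}).
$$

Write $\phi_t=\phi(t/T)$. The recursion $\Sigma_{tt}=\phi_t^2\Sigma_{t-1,t-1}+1$ and A.3 give

$$
\Sigma_{tt}=(1-\phi_t^2)^{-1}+O(\bar\phi^{2t}+1/T).
$$

Moreover, $|\phi_{t+1}\cdots\phi_{t+s}-\phi_t^s|\le Cs^2\bar\phi^{s-1}/T\le C/T$. Uniformly in $s\ge0$, it follows that

$$
\Sigma_{t,t+s}=\frac{\phi_t^s}{1-\phi_t^2}+O(\bar\phi^{2t}+1/T).
$$

Take $s=|i-j|$ and sum over $1\le t\le T-\max\{i,j\}$. The functions $\phi^s/(1-\phi^2)$ are bounded and Lipschitz uniformly in $s$. Comparing the sum with the corresponding integral gives

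$$
\mathrm E\hat\Gamma_{ij}=\Gamma_{ij}+O\{T^{-1/2}+(i+j)/T\}.
$$

Together with the variance bound, this proves the lemma. ∎
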